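# On a Penalized Gradient Inclusion: Counterexamples and a Short Proof of a Corrected Convergence Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Nistri and Quincampoix asserts that, for locally Lipschitz data and under a constraint qualification, all nearly feasible trajectories of a penalized gradient inclusion enter the compact constraint set in finite time and approach the constrained critical points. We show that this is false as stated, and we prove two replacements, both for a large penalty parameter and initial points near the constraint set. First, the conclusions hold for every trajectory if, in addition, the data satisfy the chain rule along curves and the generalized gradients of the constraint function are normal to the constraint set on its boundary. This covers Clarke regular data, and the proof consists of two derivative computations and an elementary lemma. Second, with no additional assumption on the data, the conclusions hold for at least one trajectory from each initial point.

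**Key Words.** Nonsmooth constrained minimization, critical points, differential inclusions, exact penalty, chain rule.

## 1. Introduction

This paper concerns the main result of Nistri and Quincampoix (Ref. 1). Let $\phi,V:\mathbb R^n\to\mathbb R$ be locally Lipschitz, and suppose throughout that
$$S=\{x\in\mathbb R^n:V(x)\le 0\}$$
is nonempty and compact. The critical points of the problem
$$\min_S\phi \tag{1}$$
form the set
$$C=\{x\in S:0\in\partial\phi(x)+N_S(x)\},$$
where generalized gradients and normal cones are those of Clarke (Ref. 2). For a penalty parameter $\sigma>0$, the dynamics of Ref. 1 is
$$\dot x(t)\in\psi_\sigma(x(t)),\quad\text{for almost all (a.a.) }t\ge0, \tag{2}$$
with
$$\psi_\sigma(x)=-\partial\phi(x)-\Lambda(x)\,\partial V(x),\qquad
\Lambda(x)=\begin{cases}\{\sigma\},&x\notin S,\\ \{0\},&x\in\operatorname{int}(S),\\ [0,\sigma],&x\in\partial S.\end{cases}$$
Writing $B$ for the closed unit ball, the constraint qualification of Ref. 1 reads:

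(H1) for some $R,m>0$, one has $\|v\|\ge m$ whenever $x\in(S+RB)\setminus S$ and $v\in\partial V(x)$.

Theorem 3.1 of Ref. 1 asserts that, under (H1) and for large $\sigma$, there is $r>0$ such that every trajectory with $V(x(0))<r$ has these properties:

(C1) it meets $S$ at a finite time $\tau$;

(C2) it stays in $S$ from then on;

(C3) it meets $C$ in finite time, or $\operatorname{dist}(x(t),C)\to0$ as $t\to+\infty$;

(C4) $\liminf_{t\to+\infty}\operatorname{dist}(x(t),C)=0$.

**This statement cannot be proved at full strength, because it is false.** There are three independent obstructions.

(a) The estimates in Lemma 2.1 and formula (9) of Ref. 1 rest on the inequality $\langle\zeta,\mu\rangle\ge\operatorname{dist}^2(0,A)$ for $\zeta,\mu$ in a compact convex set $A$. It holds when $\mu$ is the element of least norm, but not in general. In Example 4.1, all four conclusions fail, for every $\sigma$ and $r$.

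(b) An equilibrium of (2) on $\partial S$ need not belong to $C$, even if $\phi$ is linear and $S$ is a disc (Example 4.2).

(c) Every set $\{V<r\}$ may contain distant points, about which (H1) says nothing (Example 4.3).

We remove (c) by starting in a neighborhood of $S$. Theorem 3.1 below then gives (C1)–(C4) for every trajectory, under two assumptions which exclude (a) and (b). Neither assumption can be dropped. The proof differentiates $V$ outside $S$ and $\phi$ inside $S$. Unlike the argument of Ref. 1, it needs neither a penalized function nor an identification of its critical points with $C$, and it gives the sharp threshold for $\sigma$. Theorem 3.2 keeps exactly the hypotheses of Ref. 1 on $\phi$ and $V$, and gives (C1)–(C4) for at least one trajectory from each point of the neighborhood.

The tools are known. The closest earlier analyses are those of Forti, Nistri, and Quincampoix (Ref. 3), for regular data, and of Bian and Xue (Ref. 4), for convex constraints. The division into an entrance phase and a descent phase is taken from this line of work. The derivation of descent from a chain rule goes back to Brezis (Ref. 5) in the convex case. The general class of functions admitting such a rule is due to Valadier (Ref. 6); see also Refs. 7–8. Lemma 3.1 is a form of the Barbalat lemma, and its idea appears in the proof of (C3) in Ref. 1. Theorem 3.2 uses De Giorgi's minimizing movements (Ref. 9; see Ref. 10 for related existence results), together with the observation that their energy inequality also forces feasibility.

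On the negative side, Daniilidis and Drusvyatskiy (Ref. 11) constructed a periodic subgradient orbit in $\mathbb R^4$ which avoids the critical points. Enclosed in a large ball $S$, that orbit already contradicts (C3). Example 4.1 adapts their device to a planar function with periodic orbits at every scale, which defeats (C1) as well.

Section 2 treats (C1) and (C2), Section 3 contains the two theorems, and the Appendix (Section 4) gives the counterexamples.

## 2. Attainability and Invariance of the Set S

By a trajectory we mean a maximal, locally absolutely continuous solution of (2). The map $\psi_\sigma$ is locally bounded, with closed graph and nonempty compact convex values. Hence trajectories exist, and any bounded one is Lipschitz and defined on $[0,+\infty)$ (Ref. 12, Chapter 2).

Assume (H1), let $l>0$ be a Lipschitz constant of $\phi$ on $S+RB$, and set
$$r=\min\{V(x):\operatorname{dist}(x,S)=R\}>0,\qquad U=\{x:\operatorname{dist}(x,S)<R,\ V(x)<r\}.$$
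Then $U$ is a bounded open neighborhood of $S$. Moreover, $V=r$ on $\partial U$ and $V=0$ on $\partial S$. We write $a^+=\max(a,0)$.

Following Ref. 8, a locally Lipschitz function $f$ is called *path differentiable* if, along every absolutely continuous curve $x(\cdot)$ and for a.a. $t$,
$$(d/dt)f(x(t))=\langle\zeta,\dot x(t)\rangle,\quad\text{for all }\zeta\in\partial f(x(t)). \tag{3}$$

**Proposition 2.1.** Assume (H1), let $V$ be path differentiable, and let $\sigma>l/m$. Put $c=m(\sigma m-l)$. Then every trajectory starting from $x_0\in U$ remains in $U$, and
$$V^+(x(t))\le\big(V^+(x_0)-ct\big)^+,\quad\text{for all }t\ge0. \tag{4}$$
In particular, $S$ is invariant and is reached no later than the time $V^+(x_0)/c$.

**Proof.** For a.a. $t$ with $x(t)\in U\setminus S$, write $\dot x(t)=-\eta-\sigma v$, where $\eta\in\partial\phi(x(t))$ and $v\in\partial V(x(t))$. Applying (3) with this same $v$ gives
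$$(d/dt)V(x(t))=\langle v,-\eta-\sigma v\rangle\le-\|v\|(\sigma\|v\|-l)\le-c.$$
Suppose that $t>0$, $x([0,t))\subset U$, and $V(x(t))>0$. Take the least $s\ge0$ such that $V\circ x>0$ on $(s,t]$. Then
$$0<V(x(t))\le V(x(s))-c(t-s).$$
Thus $V(x(s))>0$, which forces $s=0$. This proves (4) up to and including a first exit time from $U$. At such a time $V$ would equal $r$, which (4) excludes. □

**Remark 2.1.** The threshold $l/m$ and the rate $c$ are sharp. For $n=1$, $V(x)=m|x|$, and $\phi(x)=-lx$, the dynamics on $x>0$ is $\dot x=l-\sigma m$.

## 3. Convergence to the Set of Critical Points

The two additional assumptions are:

(A1) $\phi$ and $V$ are path differentiable;

(A2) $\partial V(x)\subset N_S(x)$ for every $x\in\partial S$.

**Theorem 3.1.** Assume (H1), (A1), (A2), and let $\sigma>l/m$. Then every trajectory starting in $U$ satisfies (C1) and (C2), and all its cluster points as $t\to+\infty$ belong to $C$. Consequently $\operatorname{dist}(x(t),C)\to0$, so (C3) and (C4) hold.

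We use one elementary fact, which will also serve for Theorem 3.2.

**Lemma 3.1.** Let $F:S\rightrightarrows\mathbb R^n$ have closed graph and nonempty values. Let $x:[T,+\infty)\to S$ be Lipschitz, with
$$\int_T^{+\infty}\operatorname{dist}^2(0,F(x(t)))\,dt<+\infty.$$
Then $0\in F(p)$ at every cluster point $p$ of $x(t)$ as $t\to+\infty$.

**Proof.** Otherwise, since the graph is closed, there is $\varepsilon>0$ with $\operatorname{dist}(0,F(y))\ge\varepsilon$ for all $y\in S\cap(p+2\varepsilon B)$. Let $L>0$ be a Lipschitz constant of $x$. There are arbitrarily large $t$ with $\|x(t)-p\|\le\varepsilon$, and for each of them the integral over $[t,t+\varepsilon/L]$ is at least $\varepsilon^3/L$. This is impossible for a convergent integral. □

**Proof of Theorem 3.1.** Proposition 2.1 gives (C1) and (C2). For a.a. $t>\tau$, write $\dot x(t)=-\eta-\lambda v$, where $\eta\in\partial\phi(x(t))$, $v\in\partial V(x(t))$, and $\lambda\in\Lambda(x(t))$.

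If $\lambda\ne0$, then $x(t)\in\partial S$. So $V\circ x$ has a local maximum at $t$, and $\langle v,\dot x(t)\rangle=0$ by (3). Therefore, whatever the value of $\lambda$,
$$(d/dt)\phi(x(t))=\langle\eta,\dot x(t)\rangle=\langle\eta+\lambda v,\dot x(t)\rangle=-\|\dot x(t)\|^2.$$
It follows that
$$\int_\tau^{+\infty}\operatorname{dist}^2(0,\psi_\sigma(x(t)))\,dt\le\int_\tau^{+\infty}\|\dot x(t)\|^2dt\le\phi(x(\tau))-\min_S\phi.$$
By Lemma 3.1, every cluster point $p$ satisfies $0\in\psi_\sigma(p)$, and so $p\in C$ by (A2). Since $S$ is compact, $\operatorname{dist}(x(t),C)\to0$. □

**Remark 3.1.** Condition (A2) is necessary for the assertion on cluster points to hold for all linear $\phi$ and large $\sigma$. Indeed, suppose that $p\in\partial S$ and $v\in\partial V(p)\setminus N_S(p)$, and take $\phi=-\langle v,\cdot\rangle$. Then $p\notin C$, yet $x(t)\equiv p$ is a trajectory for every $\sigma\ge1$.

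**Remark 3.2.** Suppose that $\{V<r_0\}$ is bounded for some $r_0>0$. Then $r'=\inf\{V(x):\operatorname{dist}(x,S)\ge R\}$ is positive, and $\{V<r'\}\subset U$. In this case, the results of this section hold on a full sublevel set, as in the formulation of Ref. 1.

Recall that $f$ is *regular* if its one-sided directional derivatives exist and satisfy $f'(x;d)=\max_{\zeta\in\partial f(x)}\langle\zeta,d\rangle$. Convex and $C^1$ functions are regular, as are finite sums and maxima of regular functions (Ref. 2, Section 2.3). The next result therefore applies to the semiconvex and convex data singled out in Ref. 1.

**Corollary 3.1.** Assume (H1), let $\sigma>l/m$, and let $\phi$ and $V$ be regular. Then the conclusions of Theorem 3.1 hold.

**Proof.** Let $f$ be regular, and let $x(\cdot)$ be absolutely continuous. For a.a. $t$, both $x$ and $f\circ x$ are differentiable. For $\zeta\in\partial f(x(t))$, the right and left difference quotients give
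$$\pm(d/dt)f(x(t))=f'(x(t);\pm\dot x(t))\ge\pm\langle\zeta,\dot x(t)\rangle.$$
This standard argument (see Ref. 7) proves (A1).

Next, let $d$ be a Clarke tangent vector to $S$ at $x\in\partial S$. There are $t_k\downarrow0$ and $d_k\to d$ with $V(x+t_kd_k)\le0=V(x)$. Hence $\langle v,d\rangle\le V'(x;d)\le0$ for all $v\in\partial V(x)$. Since $N_S(x)$ is the polar of the tangent cone, (A2) follows. □

We now return to arbitrary locally Lipschitz data.

**Theorem 3.2.** Assume only (H1), and let $\sigma>3l/m$. Then from every $x_0\in U$ there starts at least one trajectory which satisfies (C1) and (C2) and has all its cluster points in $C$. In particular, it satisfies (C3) and (C4).

Besides the sum and maximum rules of Ref. 2, we use the limiting normal cone $N^L_S(x)\subset N_S(x)$. It has closed graph over $S$. Also, if $y$ minimizes a locally Lipschitz function $f$ over $S$, then $0\in\partial f(y)+N_S^L(y)$ (Ref. 13, Proposition 6.6 and Theorem 8.15).

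**Proof.** Let $W=\phi+\sigma V^+$. The sum and maximum rules give $-\partial W(x)\subset\psi_\sigma(x)$. Let $M$ be a Lipschitz constant of both $W$ and $V$ on $\overline U$, and put
$$b=(\sigma m-l)(\sigma m-3l)/(2\sigma)>0,\qquad T=V^+(x_0)/b.$$

*Step 1: Discrete trajectories.* Take $h>0$ with $V^+(x_0)+2M^2h<r$. Starting from $y_0=x_0$, choose
$$y_{k+1}\in\operatorname*{argmin}_{y\in\overline U}\big\{W(y)+\|y-y_k\|^2/(2h)\big\},\qquad u_k=(y_{k+1}-y_k)/h.$$
Comparison with $y=y_k$ gives
$$W(y_{k+1})+h\|u_k\|^2/2\le W(y_k), \tag{5}$$
and hence $\|u_k\|\le2M$. We claim that, for all $k$,
$$u_k\in\psi_\sigma(y_{k+1}),\qquad V^+(y_{k+1})\le\big(V^+(y_k)-bh\big)^+. \tag{6}$$

By induction we may assume that $V^+(y_k)\le V^+(x_0)$. Then $V(y_{k+1})<r$ by the choice of $h$, so $y_{k+1}$ lies in the open set $U$. The Fermat rule gives $u_k\in-\partial W(y_{k+1})\subset\psi_\sigma(y_{k+1})$.

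The inequality in (6) is trivial if $y_{k+1}\in S$. Otherwise, (H1) gives $\|u_k\|\ge\sigma m-l>2l$, and (5) yields
$$\sigma\big[V^+(y_{k+1})-V^+(y_k)\big]\le hl\|u_k\|-h\|u_k\|^2/2\le-\sigma bh.$$
This proves (6).

*Step 2: Passage to the limit.* Let $x_h$ be the piecewise affine curve with $x_h(kh)=y_k$, and let $\bar x_h(t)=y_{k+1}$ on $(kh,(k+1)h]$. By the Ascoli theorem, along a sequence $h\to0$ both converge locally uniformly to a Lipschitz curve $x$ with $x(0)=x_0$.

The support function $H(y,z)=\max_{w\in\psi_\sigma(y)}\langle w,z\rangle$ is locally bounded and upper semicontinuous in $y$. By (6) and the Fatou lemma, for $0\le s<t$ and $z\in\mathbb R^n$,
$$\langle x(t)-x(s),z\rangle\le\limsup_{h\to0}\int_s^tH(\bar x_h(\xi),z)\,d\xi\le\int_s^tH(x(\xi),z)\,d\xi.$$
Divide by $t-s$ and let $t\downarrow s$. Wherever $\dot x(s)$ exists, we get $\langle\dot x(s),z\rangle\le H(x(s),z)$ for all $z$. Since $\psi_\sigma$ has compact convex values, $x$ solves (2).

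From (6) we also obtain
$$V^+(x(t))\le\big(V^+(x(s))-b(t-s)\big)^+,\quad\text{for }0\le s\le t.$$
This gives (C1) and (C2), with $\tau\le T$.

*Step 3: Cluster points.* The map $F=\partial\phi+N_S^L$ has closed graph over $S$, because $\partial\phi$ is bounded there. Hence $\operatorname{dist}(0,F(\cdot))$ is lower semicontinuous on $S$.

If $(k+1)h>T$, then $y_{k+1}\in S$ by (6). As $W=\phi$ on $S$, this point minimizes $\phi+\|\cdot-y_k\|^2/(2h)$ over $S$, and so $-u_k\in F(y_{k+1})$. Summing (5), we find
$$\int_T^{+\infty}\operatorname{dist}^2(0,F(\bar x_h(t)))\,dt\le\sum_kh\|u_k\|^2\le2\big(W(x_0)-\min_{\overline U}W\big).$$
By the Fatou lemma, the same bound holds with $x$ in place of $\bar x_h$. Lemma 3.1 now gives $0\in F(p)$, and thus $p\in C$, at every cluster point $p$. □

## 4. Appendix

Each example below satisfies all the hypotheses of Theorem 3.1 of Ref. 1. The set $S$ is always convex, so the choice of normal cone plays no role.

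**Example 4.1.** *Path differentiability cannot be dropped for either function.* Take a measurable set $A\subset\mathbb R$ such that both $A$ and its complement have positive measure in every nondegenerate interval (Ref. 11, Definition 1 and Lemma 2). Define
$$g(s)=\int_0^{|s|}(2\chi_A(\xi)-1)\,d\xi,\quad\text{for }|s|\le\pi,$$
and extend $g$ with period $2\pi$. Then $g$ is 1-Lipschitz, $|g|\le\pi$, and $g'$ takes each of the values $\pm1$ on a dense set.

In polar coordinates $(\rho,\theta)$ on $\mathbb R^2$, with orthonormal frame $e_\rho,e_\theta$, put
$$a(x)=\exp g(\theta+\log\rho),\qquad f(x)=\rho\,a(x),\qquad f(0)=0.$$
At $x\neq0$, the function $f$ is differentiable exactly when $g$ is differentiable at $\theta+\log\rho$, and then
$$\nabla f(x)=a(x)\big[e_\rho+g'(\theta+\log\rho)(e_\rho+e_\theta)\big].$$
Thus $f$ is continuous, and it is locally Lipschitz with bounded gradient off the origin, so it is Lipschitz. Since $\partial f(x)$ is the convex hull of the limits of nearby gradients,
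$$\partial f(x)=a(x)\{e_\rho+s(e_\rho+e_\theta):|s|\le1\},\quad\text{for }x\ne0.$$

As $(1+s)^2+s^2\ge1/2$, all these vectors have norm at least $e^{-\pi}/\sqrt2$. On the other hand, the choice $s=-1$ gives $a(x)e_\theta\in-\partial f(x)$. The field $a(x)e_\theta$ is locally Lipschitz off the origin, and its orbits are the circles centered at the origin.

(i) Let $V=f$ and $\phi=0$. Then $V$ is coercive, $S=C=\{0\}$, and (H1) and (A2) hold. For every $\sigma>0$, the solution of $\dot x=\sigma a(x)e_\theta$ from any $x_0\ne0$ is a trajectory of (2) with $\|x(t)\|\equiv\|x_0\|$. Since $V(x_0)$ can be arbitrarily small, (C1)–(C4) all fail, whatever $\sigma$ and $r$ are.

(ii) Let $\phi=f$ and $V(x)=\|x\|-1$. Then (H1) and (A2) hold, and $C\subset\{0\}\cup\partial S$. For every $\sigma$, the circle of radius $1/2$ carries a trajectory, which violates (C3) and (C4).

**Example 4.2.** *Condition (A2) cannot be dropped.* On $\mathbb R^2$, let
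$$q(x)=\|x\|-1,\qquad V(x)=\operatorname{median}\{q(x),\,2q(x),\,x_1\},\qquad\phi(x)=-x_1.$$
Both $V$ and $\phi$ are Lipschitz and semialgebraic, hence path differentiable (Ref. 8, Proposition 2). Since $V$ lies between $q$ and $2q$, it is coercive and $S$ is the unit disc. Thus $C=\{e_1\}$, where $e_1=(1,0)$.

To check (H1), let $x\notin S$ and $u=x/\|x\|$. If $x_1\le0$, then $V=q$ near $x$ and $\partial V(x)=\{u\}$. If $x_1>0$, then $\partial V(x)\subset\operatorname{co}\{u,2u,e_1\}$, and each of these three vectors has inner product at least $1$ with $u+e_1$. So (H1) holds with $m=1/2$.

Now $V(x)=x_1$ on the open set $\{q<x_1<2q\}$. This set contains the points with $\|x\|=1+2\varepsilon$, $x_1=3\varepsilon$, $x_2>0$, which tend to $p=(0,1)$ as $\varepsilon\downarrow0$. Hence $e_1\in\partial V(p)$, and $0\in\psi_\sigma(p)$ for every $\sigma\ge1$. The constant trajectory at $p$ violates (C3) and (C4).

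**Example 4.3.** *The set $U$ cannot in general be replaced by a sublevel set.* Let $n=1$, $\phi=0$, and $V(x)=(x^2-1)e^{-x^2}$. Then $S=[-1,1]$ and $V'(x)=2x(2-x^2)e^{-x^2}$, so (H1) holds with $R=1/4$. Conditions (A1) and (A2) hold because the data are smooth. Given any $r>0$, choose $x_0>\sqrt2$ with $V(x_0)<r$. For every $\sigma>0$, the trajectory from $x_0$ is increasing and never meets $S$.

## References

1. Nistri, P., and Quincampoix, M., *On the Dynamics of a Differential Inclusion Built upon a Nonconvex Constrained Minimization Problem*, Journal of Optimization Theory and Applications, Vol. 124, pp. 659–672, 2005.
2. Clarke, F. H., *Optimization and Nonsmooth Analysis*, Wiley, New York, NY, 1983.
3. Forti, M., Nistri, P., and Quincampoix, M., *Generalized Neural Network for Nonsmooth Nonlinear Programming Problems*, IEEE Transactions on Circuits and Systems, I, Vol. 51, pp. 1741–1754, 2004.
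4. Bian, W., and Xue, X., *Subgradient-Based Neural Networks for Nonsmooth Nonconvex Optimization Problems*, IEEE Transactions on Neural Networks, Vol. 20, pp. 1024–1038, 2009.
5. Brezis, H., *Opérateurs Maximaux Monotones*, North-Holland, Amsterdam, Holland, 1973.
6. Valadier, M., *Entraînement Unilatéral, Lignes de Descente, Fonctions Lipschitziennes Non Pathologiques*, Comptes Rendus de l'Académie des Sciences, Paris, Série I, Vol. 308, pp. 241–244, 1989.
7. Davis, D., Drusvyatskiy, D., Kakade, S., and Lee, J. D., *Stochastic Subgradient Method Converges on Tame Functions*, Foundations of Computational Mathematics, Vol. 20, pp. 119–154, 2020.
8. Bolte, J., and Pauwels, E., *Conservative Set Valued Fields, Automatic Differentiation, Stochastic Gradient Methods and Deep Learning*, Mathematical Programming, Vol. 188, pp. 19–51, 2021; numbering as in arXiv:1909.10300.
9. Ambrosio, L., Gigli, N., and Savaré, G., *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd Edition, Birkhäuser, Basel, Switzerland, 2008.
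10. Drusvyatskiy, D., Ioffe, A. D., and Lewis, A. S., *Curves of Descent*, SIAM Journal on Control and Optimization, Vol. 53, pp. 114–138, 2015.
11. Daniilidis, A., and Drusvyatskiy, D., *Pathological Subgradient Dynamics*, SIAM Journal on Optimization, Vol. 30, pp. 1327–1338, 2020; numbering as in arXiv:1910.13604.
12. Aubin, J. P., and Cellina, A., *Differential Inclusions*, Springer, Berlin, Germany, 1984.
13. Rockafellar, R. T., and Wets, R. J. B., *Variational Analysis*, Springer, Berlin, Germany, 1998.
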